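# Henig Approximate Proper Efficiency for Differences of Vector Mappings: Scope of the ε-Subdifferential Test and a Directional Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga, Jiménez and Novo characterized the Henig approximate proper solutions for a difference $f-g$ of vector mappings by an inclusion between ε-subdifferentials. They assumed that $g$ has strong approximate subgradients for every error on a fixed ray. For ordering cones with a strictly positive functional, we replace this assumption by a necessary and sufficient one. We then obtain a directional characterization that needs no such assumption. It holds in all locally convex spaces, for every cone-convex $g$ that is finite or whose positive scalarizations are lower semicontinuous on lines.

We also classify the Banach spaces $X$ on which the original test is valid for all Banach-valued cone-convex mappings $g$ of a given regularity. For arbitrary $g$ this happens exactly when $\dim X=1$, and for continuous $g$ exactly when $\dim X<\infty$. For locally Lipschitz $g$, separability is sufficient, and it is necessary whenever $X$ injects linearly and continuously into some $c_0(\Gamma)$, in particular when $X$ is reflexive. For weak efficiency and locally Lipschitz $g$, separability is necessary and sufficient in every Banach space.

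**Keywords:** Vector optimization, Henig proper efficiency, approximate solutions, difference of vector mappings, strong ε-subdifferential, affine minorant

**2020 Mathematics Subject Classification:** 90C29, 90C26, 90C46, 90C48, 46B26

## 1. Introduction

A point minimizes a difference $f-g$ of lower semicontinuous convex functions exactly when, at that point, each ε-subdifferential of $g$ lies in the corresponding ε-subdifferential of $f$. This criterion of Hiriart-Urruty [9] reduces a nonconvex global problem to a family of convex ones, and it asks nothing of $g$ beyond convexity and lower semicontinuity.

Vector versions were obtained by El Maghri [5] for approximate weak efficiency, by Gutiérrez, Huerga, Jiménez and Novo [8, Theorem 5.2] for Henig approximate proper efficiency, and by El Maghri and Sellak [6, Theorem 2] for approximate efficiency. All three assume that $g$ has strong approximate subgradients for a prescribed family of errors. Correa, López and Pérez-Aros [3] work with scalar subgradients instead. They treat scalar objectives with vector constraints, and they require a common control function.

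The existence of strong subgradients is a delicate matter. The classical theorems rest on completeness or compactness properties of the order (see [2, 15, 17, 19]). For sublinear operators into spaces of continuous functions, the role of separability and examples with empty subdifferential go back to Linke [13, 14]. It is therefore natural to ask what the test of [8] really requires of $g$, when convexity provides it, and what can be used when it does not.

This work addresses these three questions. Section 2 contains the setting and the statement of [8, Theorem 5.2]. In Section 3 we find the weakest hypothesis on $g$ under which that theorem holds for every $f$ (Theorem 3.4). We then prove a directional characterization, valid in all locally convex spaces for every finite cone-convex $g$, and for extended-valued ones that are lower semicontinuous on lines in the scalarized sense (Theorem 3.7).

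Section 4 concerns Banach spaces. We show that the original test is valid for all cone-convex mappings only in dimension one, and for all continuous ones only in finite dimension. Among spaces that inject into some $c_0(\Gamma)$, it is valid for all locally Lipschitz ones precisely on the separable spaces (Theorem 4.8). Beyond each threshold we construct a mapping with no strong approximate subgradient at any point, to which Theorem 3.7 nevertheless applies. Section 5 gives a multiplier rule for closed convex constraints and lower semicontinuous cone-convex $f$, with no qualification condition.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ and $Y$ are real Hausdorff locally convex spaces, and $\mathcal L(X,Y)$ is the space of continuous linear mappings between them. We identify $\mathcal L(\mathbb R,Y)$ with $Y$. The order $\le_D$ of $Y$ comes from a closed convex pointed cone $D\ne\{0\}$. We write $D^+$ for the set of $\mu\in Y^*$ that are nonnegative on $D$, and $D^{s+}$ for those that are positive on $D\setminus\{0\}$.

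A greatest element is adjoined to $Y$, giving $\overline Y=Y\cup\{+\infty_Y\}$. A mapping $f:X\to\overline Y$ is proper if $\operatorname{dom}f:=f^{-1}(Y)\neq\emptyset$. It is $D$-convex if
$$f(sx+(1-s)z)\le_D sf(x)+(1-s)f(z),\quad\forall\,x,z\in\operatorname{dom}f,\ \forall\,s\in(0,1).$$
For $\mu\in D^+\setminus\{0\}$, the function $\mu\circ f$ equals $+\infty$ outside $\operatorname{dom}f$.

Let $\mathcal G$ be the family of convex cones $K\ne Y$ with $D\setminus\{0\}\subset\operatorname{int}K$. If $K\in\mathcal G$, then $\emptyset\ne K^+\setminus\{0\}\subset D^{s+}$. Conversely, $K_\mu:=\{y:\langle\mu,y\rangle\ge0\}$ belongs to $\mathcal G$ for each $\mu\in D^{s+}$. So Henig solutions can exist only if $D^{s+}\neq\emptyset$.

As in [8], $\overline{\mathcal H}$ is the family of nonempty sets $C\subset Y\setminus\{0\}$ with $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$. For such a set,
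$$C(\varepsilon):=\varepsilon C\ \ (\varepsilon>0),\qquad C(0):=\bigcup_{\alpha>0}\alpha C,\qquad \mathcal G(C):=\{K\in\mathcal G:C\cap(-\operatorname{int}K)=\emptyset\}.$$
Every nonempty $C\subset D\setminus\{0\}$ belongs to $\overline{\mathcal H}$ and satisfies $\mathcal G(C)=\mathcal G$.

**Definition 2.1.** Let $F:X\to\overline Y$, $S\subset X$ and $\emptyset\neq A\subset Y$. Let $K\neq Y$ be a convex cone with nonempty interior that contains $D$. We denote by $\mathrm W^K(F,S,A)$ the set of $x_0\in S\cap\operatorname{dom}F$ such that
$$F(x)-F(x_0)\notin-A-\operatorname{int}K,\quad\forall\,x\in S\cap\operatorname{dom}F.$$
For $C\in\overline{\mathcal H}$ and $\varepsilon\ge0$, the set of Henig $(C,\varepsilon)$-proper solutions is
$$\mathrm{He}(F,S,C,\varepsilon):=\bigcup_{K\in\mathcal G(C)}\mathrm W^K(F,S,C(\varepsilon)).$$

This agrees with [8, Definition 3.1], by [8, Lemma 2.2(b)]. If $\operatorname{int}D\neq\emptyset$, then $\mathrm W^D(F,S,\{0\})$ is the set of weak efficient solutions.

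**Definition 2.2.** Let $f,g:X\to\overline Y$ and $q\in D$, and let $A$ and $K$ be as above. The strong $q$-subdifferential [12] of $g$ at $x\in\operatorname{dom}g$ is
$$\hat\partial_qg(x):=\{T\in\mathcal L(X,Y):T(z-x)\le_Dg(z)-g(x)+q,\ \forall\,z\in\operatorname{dom}g\}.$$
The weak $A$-subdifferential [8] of $f$ at $x\in\operatorname{dom}f$ is
$$\partial^K_Af(x):=\{T\in\mathcal L(X,Y):x\in\mathrm W^K(f-T,X,A)\}.$$

The transportation formula [8, Lemma 5.1] is immediate from the definition. For $x,x'\in\operatorname{dom}g$ and $q\in D$,
$$T\in\hat\partial_qg(x)\ \Longrightarrow\ q':=q+g(x')-g(x)-T(x'-x)\in D\ \text{ and }\ T\in\hat\partial_{q'}g(x').\tag{1}$$

From now on, $f,g:X\to\overline Y$ are proper, $\operatorname{dom}f\subset\operatorname{dom}g$, and $f-g$ equals $+\infty_Y$ outside $\operatorname{dom}f$. The result to be improved is the following.

**Theorem 2.3** ([8, Theorem 5.2]). *Let $g:X\to Y$, $C\in\overline{\mathcal H}$, $\varepsilon\ge0$ and $x_0\in\operatorname{dom}f$. Assume that*
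$$\exists\,\bar q\in D\setminus\{0\}:\quad\hat\partial_{\delta\bar q}\,g(x)\ne\emptyset,\quad\forall\,x\in\operatorname{dom}f,\ \forall\,\delta>0.\tag{2}$$
*Then $x_0\in\mathrm{He}(f-g,X,C,\varepsilon)$ if and only if*
$$\exists\,K\in\mathcal G(C):\quad\hat\partial_qg(x_0)\subset\partial^K_{C(\varepsilon)+q}f(x_0),\quad\forall\,q\in D.\tag{3}$$

We say that test (3) is *exact for* $g:X\to Y$ if this equivalence holds for every proper $f$ and all $C\in\overline{\mathcal H}$, $\varepsilon\ge0$ and $x_0\in\operatorname{dom}f$.

## 3. Characterizations of Henig approximate proper solutions

The relevant object is the set of all errors for which $g$ has a strong subgradient.

**Definition 3.1.** For $x\in\operatorname{dom}g$, let $E_g(x):=\{q\in D:\hat\partial_qg(x)\ne\emptyset\}$. We call $g$ *almost supported* at $x$ if $0\in\operatorname{cl}E_g(x)$.

Two lemmas prepare the first theorem. We use the convention $\inf\emptyset=+\infty$.

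**Lemma 3.2.** *The mapping $g$ is almost supported at $x\in\operatorname{dom}g$ if and only if $\inf\mu(E_g(x))=0$ for all $\mu\in D^+\setminus\{0\}$. If $D^{s+}\ne\emptyset$, it suffices to consider $\mu\in D^{s+}$.*

**Proof.** Necessity is clear, since $E_g(x)\subset D$. Suppose that $0\notin\operatorname{cl}E_g(x)$. If $E_g(x)$ is empty, every infimum equals $+\infty$.

Otherwise, Definition 2.2 shows that $E_g(x)$ is convex and that $E_g(x)+D=E_g(x)$. Strict separation gives $\mu\in Y^*$ with $\inf\mu(E_g(x))>0$, and the last equality forces $\mu\in D^+$. Adding an element of $D^{s+}$ to $\mu$ gives an element of $D^{s+}$ and does not decrease the infimum. □

**Lemma 3.3.** *Let $A$ and $K$ be as in Definition 2.1, $F:=f-g$ and $x_0\in\operatorname{dom}f$. The statement*
$$\hat\partial_qg(x_0)\subset\partial^K_{A+q}f(x_0),\quad\forall\,q\in D,\tag{4}$$
*is equivalent to*
$$(F(x)-F(x_0)+E_g(x))\cap(-A-\operatorname{int}K)=\emptyset,\quad\forall\,x\in\operatorname{dom}f.\tag{5}$$
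*Hence $x_0\in\mathrm W^K(F,X,A)$ implies (4). The converse holds if $g$ is almost supported at every point of $\operatorname{dom}f$.*

**Proof.** Fix $x\in\operatorname{dom}f$. Applying (1) in both directions, we see that $E_g(x)$ consists exactly of the vectors
$$q'=q+g(x)-g(x_0)-T(x-x_0),\qquad q\in D,\ T\in\hat\partial_qg(x_0).$$
For these vectors,
$$(f-T)(x)-(f-T)(x_0)+q=F(x)-F(x_0)+q'.\tag{6}$$
Thus (4) and (5) are equivalent.

Since $E_g(x)\subset D$ and $D+\operatorname{int}K=\operatorname{int}K$, every $x_0\in\mathrm W^K(F,X,A)$ satisfies (5). Conversely, the set $-A-\operatorname{int}K$ is open. So (5) and $0\in\operatorname{cl}E_g(x)$ imply that it does not contain $F(x)-F(x_0)$. □

**Theorem 3.4.**

(a) *Suppose that $g$ is almost supported at every point of $\operatorname{dom}f$. Let $C\in\overline{\mathcal H}$, $\varepsilon\ge0$ and $x_0\in\operatorname{dom}f$. Then $x_0\in\mathrm{He}(f-g,X,C,\varepsilon)$ if and only if (3) holds.*

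(b) *Suppose that $D^{s+}\neq\emptyset$ and that $g$ is not almost supported at $\bar x\in\operatorname{dom}g$. Let $x_0\ne\bar x$ satisfy $[x_0,\bar x]\subset\operatorname{dom}g$, and let $\emptyset\ne C\subset D\setminus\{0\}$ and $\varepsilon\ge0$. Then there is a $D$-convex mapping $f$ with domain $[x_0,\bar x]$ such that (3) holds and $x_0\notin\mathrm{He}(f-g,X,C,\varepsilon)$.*

**Proof.** (a) Apply Lemma 3.3 with $A=C(\varepsilon)$ to each $K\in\mathcal G(C)$.

(b) By Lemma 3.2 there are $\mu\in D^{s+}$ and $\alpha>0$ such that $\mu\ge2\alpha$ on $E_g(\bar x)$. Put $\tau:=\inf\mu(C(\varepsilon))\ge0$. Choose $c\in C(\varepsilon)$ and $d\in D\setminus\{0\}$ with $\langle\mu,c\rangle\le\tau+\alpha$ and $\langle\mu,d\rangle\le\alpha$. Let $f$ be affine on $[x_0,\bar x]$ and $+\infty_Y$ elsewhere, with
$$f(x_0)=g(x_0),\qquad f(\bar x)=g(\bar x)-c-d.$$
Then $(f-g)(\bar x)-(f-g)(x_0)=-c-d$, which lies in $-C(\varepsilon)-\operatorname{int}K$ for every $K\in\mathcal G$. Hence $x_0\notin\mathrm{He}(f-g,X,C,\varepsilon)$.

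Now let $q\in D$ and $T\in\hat\partial_qg(x_0)$. The function
$$x\mapsto\langle\mu,(f-T)(x)-(f-T)(x_0)+q\rangle$$
is affine on $[x_0,\bar x]$ and nonnegative at $x_0$. By (6), its value at $\bar x$ is $\langle\mu,q'-c-d\rangle$ for some $q'\in E_g(\bar x)$, and this is at least $-\tau$. So the function is at least $-\tau$ on the whole segment. As $\mu<-\tau$ on $-C(\varepsilon)-\operatorname{int}K_\mu$, statement (3) holds with $K=K_\mu$. □

**Corollary 3.5.** *Let $D^{s+}\ne\emptyset$. Test (3) is exact for $g:X\to Y$ if and only if $g$ is almost supported at every point.*

On the real line, convexity and lower semicontinuity already give this property, whatever the ordered space is.

**Lemma 3.6.** *Let $g:\mathbb R\to\overline Y$ be proper and $D$-convex, with $\mu\circ g$ lower semicontinuous for all $\mu\in D^+\setminus\{0\}$. Then $g$ is almost supported at every point of $I:=\operatorname{dom}g$.*

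**Proof.** If $I=\{x\}$, then $0\in\hat\partial_0g(x)$. Assume that $I$ is a nondegenerate interval.

Let $u\in\operatorname{int}I$ and take $\rho>0$ with $[u-\rho,u+\rho]\subset I$. By convexity, the quotient $\Delta_u(s):=(g(u+s)-g(u))/s$ is $D$-nondecreasing on $(I-u)\setminus\{0\}$. Put $q_u:=\Delta_u(\rho)-\Delta_u(-\rho)\in D$ and fix $r\in(0,\rho]$. We have
$$s\Delta_u(r)-(g(u+s)-g(u))=s(\Delta_u(r)-\Delta_u(s)).$$
This vector lies in $-D$ if $s<0$ or $s\ge r$, and it is at most $rq_u$ if $0<s<r$. Hence $\Delta_u(r)\in\hat\partial_{rq_u}g(u)$. Letting $r\downarrow0$ shows that $g$ is almost supported at $u$.

Now let $x\in I$ be an endpoint, say the right one. Take $\mu\in D^+\setminus\{0\}$, $\varphi:=\mu\circ g$ and points $a<u<x$ of $I$. By (1),
$$rq_u+g(x)-g(u)-(x-u)\Delta_u(r)\in E_g(x)$$
for all small $r>0$. Since $\Delta_u(a-u)\le_D\Delta_u(r)$, letting $r\downarrow0$ yields
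$$\inf\mu(E_g(x))\le\varphi(x)-\varphi(u)-(x-u)\frac{\varphi(u)-\varphi(a)}{u-a}.$$
A lower semicontinuous convex function of one variable is continuous on its domain, so the right-hand side tends to $0$ as $u\uparrow x$. Lemma 3.2 completes the proof. □

Given $x_0\in\operatorname{dom}f$ and $v\in X$, write $f_v(t):=f(x_0+tv)$ and $g_v(t):=g(x_0+tv)$ for $t\in\mathbb R$. The subdifferentials of these mappings are subsets of $Y$. We use the following hypothesis.

**(L)** The mapping $g$ is $D$-convex, and for each $\mu\in D^+\setminus\{0\}$ the restriction of $\mu\circ g$ to every line is lower semicontinuous.

Every $D$-convex $g:X\to Y$ satisfies (L), since finite convex functions on $\mathbb R$ are continuous.

**Theorem 3.7.** *Assume* (L). *Let $C\in\overline{\mathcal H}$, $\varepsilon\ge0$ and $x_0\in\operatorname{dom}f$. Then $x_0\in\mathrm{He}(f-g,X,C,\varepsilon)$ if and only if there exists $K\in\mathcal G(C)$ such that*
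$$\hat\partial_qg_v(0)\subset\partial^K_{C(\varepsilon)+q}f_v(0),\quad\forall\,q\in D,\ \forall\,v\in X.\tag{7}$$

**Proof.** Fix $K\in\mathcal G(C)$. We have $x_0\in\mathrm W^K(f-g,X,C(\varepsilon))$ if and only if $0\in\mathrm W^K(f_v-g_v,\mathbb R,C(\varepsilon))$ for all $v\in X$. By Lemma 3.6, each $g_v$ is almost supported on its domain. So Lemma 3.3 shows that the latter condition is equivalent to (7). □

**Remark 3.8.** (a) Assumption (2) implies that $g$ is almost supported on $\operatorname{dom}f$, so Theorem 3.4(a) contains Theorem 2.3. The use of (1) in its proof comes from [5, 8]. Part (b) shows that the new hypothesis cannot be weakened if the test is to be valid for all $f$.

(b) If $T\in\hat\partial_qg(x_0)$, then $Tv\in\hat\partial_qg_v(0)$. Thus (7) implies (3). It also tests the slopes along a line that do not come from a strong subgradient on $X$. For lower semicontinuous convex real functions, (7) is the familiar form of the criterion in [9] that compares ε-directional derivatives.

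The next example shows that (2) is strictly stronger than the hypothesis of Theorem 3.4(a).

**Example 3.9.** Let $X=\mathbb R$. Let $Y$ be the space of compactly supported continuous functions on $[0,\infty)$, with the supremum norm and the pointwise order, and put $g(x)(t):=\max\{x-t,0\}$. By Lemma 3.6 and Theorem 3.4(a), test (3) is exact for $g$.

Given $\bar q\in D$, choose $x>1$ such that $\bar q$ vanishes on $[x-1,\infty)$. Any $y\in\hat\partial_{\bar q}g(x)$ would equal $1$ on $[x-1,x)$ and $0$ on $(x,\infty)$, which contradicts its continuity. Hence (2) fails for every $f:\mathbb R\to Y$.

## 4. Exactness of the test in Banach spaces

In this section $X$ and $Y$ are Banach spaces. By Corollary 3.5, we must decide when $D$-convex mappings are almost supported. The sufficient conditions come from averaging over a cube, a device that we take from the lifting theorem of Godefroy and Kalton [7].

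**Lemma 4.1.** *Let $g:X\to Y$ be $D$-convex. Suppose that either $\dim X<\infty$ and $g$ is continuous, or $X$ is separable and $g$ is locally Lipschitz. Then $g$ is almost supported at every point.*

**Proof.** Fix $x\in X$. In the second case, choose $\rho,L>0$ such that $g$ is $L$-Lipschitz on the ball with center $x$ and radius $\rho$. In the first case, put $\rho=1$.

Take a finite or infinite linearly independent sequence $(e_n)$ with dense linear span $X_0$ and $\sum\|e_n\|\le\rho$. Let $Q$ be the corresponding product of copies of $[-1/2,1/2]$, with the product Lebesgue measure $P$. The mapping $w(t):=\sum t_ne_n$ is continuous on the compact space $Q$. Define
$$G(z,r):=\int_Qg(z+rw(t))\,dP(t),\qquad(z,r)\in X\times\mathbb R.$$
Since $D$ is closed, $G$ is $D$-convex. It is even in $r$, and $G(z,0)=g(z)$. Therefore $q:=G(x,1)-g(x)\in D$, and for $r\in(0,1/2]$,
$$g(x)\le_DG(x,r),\qquad G(x,2r)\le_Dg(x)+2rq.\tag{8}$$

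Fix such an $r$. The mapping $G_n(z):=\int_Qg(z+r(w(t)-t_ne_n))\,dP(t)$ is continuous, and Fubini's theorem gives
$$G(z+se_n,r)=\frac1r\int_{s-r/2}^{s+r/2}G_n(z+\sigma e_n)\,d\sigma.$$
So the partial derivative of $G(\cdot,r)$ along $e_n$ is $(G_n(z+re_n/2)-G_n(z-re_n/2))/r$, which is continuous in $z$. Hence $G(\cdot,r)$ is of class $C^1$ on each set $x+\operatorname{span}\{e_1,\dots,e_m\}$, and
$$Tv:=\lim_{s\downarrow0}\frac{G(x+sv,r)-G(x,r)}{s}$$
defines a linear mapping on $X_0$. In the first case $X_0=X$ and $T$ is continuous. In the second case $\|Tv\|\le L\|v\|$, so $T$ extends to an element of $\mathcal L(X,Y)$.

For $v\in X_0$ and $0<s\le1/2$ we have
$$(x+sv,r)=s(x+v,0)+(1-2s)(x,r)+s(x,2r).$$
The convexity of $G$ and (8) now yield
$$Tv\le_Dg(x+v)-2G(x,r)+G(x,2r)\le_Dg(x+v)-g(x)+2rq.$$
By continuity this holds for all $v\in X$. Thus $2rq\in E_g(x)$ for every $r\in(0,1/2]$. □

We turn to the obstructions. An *affine minorant* of $g:X\to Y$ is a pair $(b,T)\in Y\times\mathcal L(X,Y)$ such that
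$$b+Tx\le_Dg(x),\quad\forall\,x\in X.\tag{9}$$
If $g$ has none, then $E_g(x)=\emptyset$ for all $x$.

**Proposition 4.2.** *If $\dim X\ge2$, there are a Banach space $Y$, an ordering cone $D$ with $D^{s+}\ne\emptyset$, and a $D$-convex mapping $g:X\to Y$ with no affine minorant.*

**Proof.** It suffices to treat $X=\mathbb R^2$, since one can then compose $g$ with a continuous projection onto a two-dimensional subspace.

Let $Y$ be the Banach space of discrete signed measures $y=\sum y_z\delta_z$ on $\mathbb R^2$ with $\|y\|:=\sum(1+|z|)|y_z|<\infty$. Each Lipschitz function $\varphi$ defines a continuous functional $\langle\varphi,y\rangle:=\sum y_z\varphi(z)$. Put
$$D:=\{y:\langle\varphi,y\rangle\ge0\text{ for all convex Lipschitz }\varphi\},\qquad g(x):=\delta_x.$$
Then $D$ is a nonzero closed convex cone and $g$ is $D$-convex.

The function $h(z):=(1+|z|^2)^{1/2}$ has a positive definite Hessian. So for each $\varphi\in C^2_c(\mathbb R^2)$, the functions $h\pm\theta\varphi$ are convex and Lipschitz for small $\theta>0$. If $y\in D$ and $\langle h,y\rangle=0$, it follows that $y$ annihilates $C_c^2(\mathbb R^2)$, whence $y=0$. Thus $h\in D^{s+}$ and $D$ is pointed.

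Suppose that (9) holds. All the measures $Tv$ are concentrated on one countable set $\Sigma$. Let $v\ne0$ be parallel to no difference of two distinct points of $\Sigma$, and let $\ell$ be a linear form with kernel $\mathbb Rv$. For convex Lipschitz $\psi:\mathbb R\to\mathbb R$, (9) gives
$$\langle\psi\circ\ell,b\rangle+s\langle\psi\circ\ell,Tv\rangle\le\psi(0),\quad\forall\,s\in\mathbb R.$$
Hence $\langle\psi\circ\ell,Tv\rangle=0$. Every function in $C_c^2(\mathbb R)$ is a difference of two such functions $\psi$, so the image of the measure $Tv$ under $\ell$ is zero. As $\ell$ is injective on $\Sigma$, we get $Tv=0$.

Only countably many directions were excluded, so $T=0$. But then (9) says that every linear form on $\mathbb R^2$ is bounded below, which is absurd. □

**Proposition 4.3.** *If $\dim X=\infty$, there are a separable Banach space $Y$, an ordering cone $D$ with $D^{s+}\ne\emptyset$, and a uniformly continuous $D$-convex mapping $g:X\to Y$ with no affine minorant.*

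**Proof.** By the Josefson–Nissenzweig theorem [11, 16], there is a weak\*-null sequence $(x_n^*)$ of norm-one functionals on $X$.

Let $H$ be the Sobolev space $H^1(-1,1)$. It embeds continuously in $C[-1,1]$, and $|y(t)-y(t')|\le\|y\|_H|t-t'|^{1/2}$ for $y\in H$. Define $k:\mathbb R\to H$ by $k(s)(t):=|s-t|-|t|$. Then $k(0)=0$ and
$$\|k(s)-k(s')\|_H^2\le2|s-s'|^2+4|s-s'|.$$

Let $Y$ be the space of null sequences in $H$ with the supremum norm, and let $D$ be the cone of sequences of nonnegative functions. The functional $y\mapsto\sum2^{-n}\int_{-1}^1 y_n$ belongs to $D^{s+}$. The mapping $g(x):=(k(x_n^*(x)))_n$ takes values in $Y$ and is uniformly continuous and $D$-convex.

Suppose that (9) holds. Choose $v_n$ with $x_n^*(v_n)=1$ and $\|v_n\|\le2$, and let $y_n\in H$ be the $n$-th coordinate of $Tv_n$. Taking $x=tv_n$ in (9) and evaluating the $n$-th coordinate at $t$ gives
$$b_n(t)+ty_n(t)\le-|t|,\quad\forall\,t\in[-1,1].$$
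For $t\in(0,1]$, add the inequalities for $t$ and $-t$ to obtain
$$2+\frac{b_n(t)+b_n(-t)}t\le y_n(-t)-y_n(t)\le2\|T\|\sqrt{2t}.$$
Since $b_n\to0$ in $H$, we get $1\le\|T\|\sqrt{2t}$ for all $t\in(0,1]$, a contradiction. □

The Lipschitz case needs more preparation, mainly to obtain a strictly positive functional. For $\varphi:X\to\mathbb R$, put
$$N(\varphi):=\sup_{x\ne z}\frac{|\varphi(x)-\varphi(z)|}{(1+\|x\|+\|z\|)\|x-z\|}.$$
Let $\mathcal V$ be the cone of convex functions $\varphi$ with $\varphi(0)=0$ and $N(\varphi)<\infty$. A pointwise supremum of members of $\mathcal V$ with $N\le L$ is again a member with $N\le L$. For $x^*\in X^*$ and $t\in\mathbb R$, set
$$k_{x^*,t}(x):=|x^*(x)-t|-|t|.$$

**Definition 4.4.** A convex cone $\mathcal C\subset\mathcal V$ containing $0$ is *saturated* if it satisfies the following two conditions.

(S1) If $\varphi,\psi\in\mathcal V$ and $\varphi+\psi\in\mathcal C$, then $\varphi\in\mathcal C$.

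(S2) The set $\Omega(\mathcal C):=\{\varphi\in\mathcal C:N(\varphi)\le1\}$ is closed for pointwise convergence.

For such a cone we put $Z(\mathcal C):=\{x^*\in X^*:(x^*)^2\in\mathcal C\}$.

The cone $\mathcal V$ is saturated, with $Z(\mathcal V)=X^*$, and intersections of saturated cones are saturated. By Tychonoff's theorem, $\Omega(\mathcal C)$ is a compact convex subset of $\mathbb R^X$.

**Lemma 4.5.** *Let $\mathcal C$ be saturated. Then $Z(\mathcal C)$ is a weak\*-closed subspace. Moreover, $k_{x^*,t}\in\Omega(\mathcal C)$ whenever $x^*\in Z(\mathcal C)$, $\|x^*\|\le1$ and $t\in\mathbb R$.*

**Proof.** The identity $(x^*+y^*)^2+(x^*-y^*)^2=2(x^*)^2+2(y^*)^2$ and (S1) show that $Z(\mathcal C)$ is a subspace. Since $N((x^*)^2)\le\|x^*\|^2$, its unit ball is weak\*-closed by (S2). By the Krein–Šmulian theorem, $Z(\mathcal C)$ is weak\*-closed.

Let $x^*$ and $t$ be as in the statement. For $\eta>0$, put
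$$\varphi_\eta:=((x^*-t)^2+\eta^2)^{1/2}-(t^2+\eta^2)^{1/2}.$$
The second derivative of $s\mapsto(s^2+\eta^2)^{1/2}$ lies in $[0,1/\eta]$. Hence both $\varphi_\eta$ and $(x^*)^2/(2\eta)-\varphi_\eta$ belong to $\mathcal V$, and $N(\varphi_\eta)\le1$. By (S1), $\varphi_\eta\in\Omega(\mathcal C)$. Let $\eta\downarrow0$ and use (S2). □

The next construction is modelled on Day's norm [4], in that it is built from the largest coordinates of a vector.

**Lemma 4.6.** *Suppose that there is an injective $J\in\mathcal L(X,c_0(\Gamma))$ for some set $\Gamma$. Then there is $h\in\Omega(\mathcal V)$ such that $Z(\mathcal C)=X^*$ for every saturated cone $\mathcal C$ containing $h$.*

**Proof.** We may assume that $\Gamma$ is infinite and $\|J\|\le1$. Put $x_\gamma^*(x):=(Jx)(\gamma)$, $u_\gamma:=(x^*_\gamma)^2$ and
$$m_n:=\sup_{B\subset\Gamma,\ |B|=n}\ \frac1n\sum_{\beta\in B}u_\beta\in\Omega(\mathcal V),\qquad n\ge1.$$
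Since $Jx\in c_0(\Gamma)$, we have $m_n(x)\to0$ for every $x$. Also, at most $n-1$ indices $\beta$ satisfy $u_\beta(x)>m_n(x)$. Consequently,
$$h_n:=nm_n+\sum_{\beta\in\Gamma}(u_\beta-m_n)^+=\sup_{|B|\le n-1}\Big((n-|B|)m_n+\sum_{\beta\in B}u_\beta\Big)$$
belongs to $\mathcal V$, with $N(h_n)\le n$. In the same way, for each $\gamma\in\Gamma$,
$$h_n-\max\{u_\gamma,m_n\}=\sup_{|B|\le n-1,\ \gamma\notin B}\Big((n-1-|B|)m_n+\sum_{\beta\in B}u_\beta\Big)\in\mathcal V.\tag{10}$$

Let $h:=\sum_{n\ge1}2^{-n}h_n/n\in\Omega(\mathcal V)$, and let $\mathcal C$ be a saturated cone containing $h$. By (S1), every $h_n$ lies in $\mathcal C$. By (10) and (S1), $\max\{u_\gamma,m_n\}\in\Omega(\mathcal C)$. Letting $n\to\infty$ and using (S2), we get $x_\gamma^*\in Z(\mathcal C)$.

The functionals $x^*_\gamma$ separate the points of $X$, so their span is weak\*-dense. Lemma 4.5 gives $Z(\mathcal C)=X^*$. □

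**Proposition 4.7.** *Let $X$ be nonseparable. Then there are a Banach space $Y$, a normal ordering cone $D$ with nonempty interior, and a $D$-convex mapping $g:X\to Y$ that is Lipschitz on bounded sets and has no affine minorant. If $X$ admits an injective continuous linear mapping into some $c_0(\Gamma)$, one can also arrange that $D^{s+}\ne\emptyset$.*

**Proof.** If such an injection exists, let $\mathcal C$ be the smallest saturated cone containing the function $h$ of Lemma 4.6. Otherwise, let $\mathcal C=\mathcal V$. In both cases $\Omega:=\Omega(\mathcal C)$ contains $k_{z^*,t}$ for all $\|z^*\|\le1$ and $t\in\mathbb R$, by Lemma 4.5.

Let $Y$ be the space of continuous affine functions on $\Omega$ with the supremum norm, and let $D$ be its cone of nonnegative functions. This cone is closed, pointed and normal, and the constant function $\mathbf 1$ is interior to it. Define $g(x)(\varphi):=\varphi(x)$. Then $g$ is $D$-convex and
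$$\|g(x)-g(z)\|\le(1+\|x\|+\|z\|)\|x-z\|.$$

*Step 1: there is no affine minorant.* Suppose that (9) holds, that is,
$$b(\varphi)+(Tx)(\varphi)\le\varphi(x),\quad\forall\,x\in X,\ \forall\,\varphi\in\Omega.\tag{11}$$
A linear form that is bounded above on a subspace vanishes on it. Taking $\varphi=0$ gives $(Tx)(0)=0$ for all $x$. For $0<\|z^*\|\le1$, the function $k_{z^*,t}$ vanishes on $\ker z^*$, so there is a number $\theta(z^*,t)$ with
$$(Tx)(k_{z^*,t})=\theta(z^*,t)\,z^*(x),\quad\forall\,x\in X.\tag{12}$$
Each $Tx$ is continuous on $\Omega$. So (12), applied near a given $z^*$ with a fixed $x\notin\ker z^*$, shows that $\theta$ is jointly continuous in $(z^*,t)$ for the norm topology.

Fix $y^*\in X^*$ and $v\in X$ with $\|y^*\|=1/2$ and $y^*(v)=1$. By the Stone–Weierstrass theorem, $Tv$ is the uniform limit of a sequence of polynomials in the evaluations $\varphi\mapsto\varphi(x)$. Hence there is a countable set $M\subset X$, containing $v$, such that $(Tv)(\varphi)$ depends only on $\varphi|_M$. Since $X$ is nonseparable, some $x^*\in X^*$ with $\|x^*\|=1/2$ vanishes on $M$.

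For $\sigma\in(0,1]$ and $t\in\mathbb R$, the functions $k_{x^*+\sigma y^*,\sigma t}$ and $\sigma k_{y^*,t}$ belong to $\Omega$ and agree on $M$. As $Tv$ is affine and vanishes at $0$, (12) gives
$$\sigma\,\theta(x^*+\sigma y^*,\sigma t)=(Tv)(k_{x^*+\sigma y^*,\sigma t})=(Tv)(\sigma k_{y^*,t})=\sigma\,\theta(y^*,t).$$
Dividing by $\sigma$ and letting $\sigma\downarrow0$, we obtain $\theta(y^*,t)=\theta(x^*,0)=:\theta_0$ for all $t$.

Now (11), with $x=tv$ and $\varphi=k_{y^*,t}$, yields $\theta_0t+|t|\le\|b\|$. Adding the inequalities for $t$ and $-t$ gives $|t|\le\|b\|$ for all $t\in\mathbb R$, which is impossible.

*Step 2: a strictly positive functional.* Assume that the injection exists, and put $\langle\mu,y\rangle:=y(0)+y(h)$. Then $\mu\in D^+$. Let $y\in D$ satisfy $\langle\mu,y\rangle=0$, so that $y(0)=y(h)=0$.

As $y$ is affine and $y(0)=0$, the number $\tilde y(\varphi):=Ly(\varphi/L)$ does not depend on $L>N(\varphi)$. It defines an additive, positively homogeneous, nonnegative extension of $y$ to $\mathcal C$. The zero set $\mathcal C_0$ of $\tilde y$ is therefore a convex cone satisfying (S1). It satisfies (S2) because $\Omega(\mathcal C_0)$ is the zero set of the continuous function $y$.

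Since $h\in\mathcal C_0$, the minimality of $\mathcal C$ gives $\mathcal C_0=\mathcal C$. Thus $y=0$, and so $\mu\in D^{s+}$. □

We can now state the classification. We say that the test is *universal on $X$* for a class of mappings if it is exact for every $D$-convex $g:X\to Y$ in that class, for every Banach space $Y$ and every ordering cone $D\subset Y$ with $D^{s+}\neq\emptyset$.

**Theorem 4.8.** *Let $X\ne\{0\}$ be a Banach space.*

(a) *Test (3) is universal on $X$ for arbitrary mappings if and only if $\dim X=1$.*

(b) *It is universal on $X$ for continuous mappings if and only if $\dim X<\infty$.*

(c) *It is universal on $X$ for locally Lipschitz mappings if $X$ is separable. The converse holds whenever $X$ admits an injective continuous linear mapping into some $c_0(\Gamma)$.*

**Proof.** By Corollary 3.5, exactness means that $g$ is almost supported everywhere. The sufficient conditions follow from Lemma 3.6 in part (a), and from Lemma 4.1 in parts (b) and (c). The necessary conditions follow from Propositions 4.2, 4.3 and 4.7, respectively. □

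Weak efficiency needs no strictly positive functional, so the restriction in (c) disappears for it.

**Corollary 4.9.** *A Banach space $X\neq\{0\}$ is separable if and only if the following holds. For every Banach space $Y$ whose ordering cone $D$ has nonempty interior, every locally Lipschitz $D$-convex $g:X\to Y$, every proper $f$ and every $x_0\in\operatorname{dom}f$,*
$$x_0\in\mathrm W^D(f-g,X,\{0\})\iff\hat\partial_qg(x_0)\subset\partial^D_{\{q\}}f(x_0),\quad\forall\,q\in D.$$

**Proof.** If $X$ is separable, apply Lemmas 4.1 and 3.3 with $K=D$ and $A=\{0\}$. Otherwise, take $g$ from Proposition 4.7 and put $f(x):=g(x)+x^*(x)\mathbf 1$ with $x^*\in X^*\setminus\{0\}$. The inclusions hold at every point, since their left-hand sides are empty. However, $f-g$ has no weak efficient solution. □

**Remark 4.10.** (a) The injection in Theorem 4.8(c) exists for every weakly compactly generated space [1], and hence for every reflexive space. It also exists when countably many functionals separate the points of $X$, as in $\ell_\infty$. We do not know whether the converse in Theorem 4.8(c) holds for every Banach space.

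(b) If $D$ is normal, continuous $D$-convex mappings are locally Lipschitz (see [2]). So for separable $X$ and normal $D$, assumption (2) can be deleted from Theorem 2.3 for every continuous $D$-convex $g$.

(c) For the mappings of Propositions 4.2, 4.3 and 4.7, the inclusions in (3) hold at every point and for every $f$. In contrast, Theorem 3.7 characterizes the Henig approximate proper solutions for each of them.

## 5. Problems with convex constraints

We return to locally convex spaces. Let $S\subset X$ and $x_0\in S_0:=S\cap\operatorname{dom}f$. We write $\partial_\eta$ for the usual $\eta$-subdifferential of an extended real function, and $\iota_S$ for the indicator function of $S$. For $\mu\in D^{s+}$ and $\eta>0$, put
$$\Lambda(\mu,\eta):=\bigcup_{0\le\eta'\le\eta}\big(\partial_{\eta'}(\mu\circ f)(x_0)+\partial_{\eta-\eta'}\iota_S(x_0)\big).$$

Suppose that $S$ is closed and convex and that $\mu\circ f$ is convex and lower semicontinuous. Let $\varphi:=\mu\circ f+\iota_S$. Then $\partial_\eta\varphi(x_0)$ is the weak\* closure of $\Lambda(\mu,\eta)$ (see [10] and [18, Corollary 2.6.7]). Its support function is the $\eta$-directional derivative of $\varphi$ [18, Theorem 2.4.11]. Therefore
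$$\sup_{x^*\in\Lambda(\mu,\eta)}x^*(v)=\inf_{t>0}\frac{\varphi(x_0+tv)-\varphi(x_0)+\eta}{t},\quad\forall\,v\in X.\tag{13}$$

**Theorem 5.1.** *Assume* (L). *Let $S$ be closed and convex, and let $f$ be $D$-convex with $\mu\circ f$ lower semicontinuous for all $\mu\in D^{s+}$. Let $C\in\overline{\mathcal H}$, $\varepsilon\ge0$ and $x_0\in S_0$. Then $x_0\in\mathrm{He}(f-g,S,C,\varepsilon)$ if and only if some $K\in\mathcal G(C)$ has the following property. For all $v\in X$, $q\in D$, $y\in\hat\partial_qg_v(0)$ and $c\in C(\varepsilon)$, there is $\mu\in K^+\setminus\{0\}$ such that $\langle\mu,c+q\rangle\ge0$ and*
$$\langle\mu,y\rangle\le\sup_{x^*\in\Lambda(\mu,\eta)}x^*(v),\quad\forall\,\eta>\langle\mu,c+q\rangle.\tag{14}$$

**Proof.** Apply Theorem 3.7 to the mapping that equals $f$ on $S$ and $+\infty_Y$ elsewhere. It shows that $x_0$ is a solution if and only if there is $K\in\mathcal G(C)$ such that, for all $v,q,y,c$ as in the statement,
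$$p(t):=f(x_0+tv)-f(x_0)-ty+c+q\notin-\operatorname{int}K\quad\text{whenever }x_0+tv\in S_0.\tag{15}$$

Suppose that (15) holds. The set $\{p(t):x_0+tv\in S_0\}+D$ is convex and does not meet $-\operatorname{int}K$. By separation, some $\mu\in K^+\setminus\{0\}\subset D^{s+}$ is nonnegative on it. Taking $t=0$ gives $\langle\mu,c+q\rangle\ge0$. Taking $t>0$ and using (13) gives (14).

Conversely, let $\mu$ be as in the statement. Use (13) in (14) and let $\eta\downarrow\langle\mu,c+q\rangle$. This gives $\langle\mu,p(t)\rangle\ge0$ for all $t>0$ with $x_0+tv\in S_0$, and the same inequality holds for $t=0$ by hypothesis. Since $\mu$ is positive on $\operatorname{int}K$, (15) follows for $t\ge0$. For $t<0$, apply the same argument to $-v$ and $-y\in\hat\partial_qg_{-v}(0)$. □

**Remark 5.2.** The constrained characterizations in [8, Theorems 5.5 and 5.6] require (2) on $S_0$, the convexity of $C$, and a continuity condition on $f$ at a feasible point. Theorem 5.1 uses none of these. In exchange, it is directional, and it assumes (L), the closedness of $S$ and the lower semicontinuity of the strictly positive scalarizations of $f$.
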